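\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{A Short Proof of the Criterion for 2-period Finite Dependence in Dynamic Discrete Choice Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of \citet{HK} for 2-period finite dependence. The original proof evaluates a pseudoinverse and a product of block matrices in singular value coordinates. We instead follow one vector through two steps of the baseline transition. The same calculation shows that the criterion is necessary. We also give a support condition under which the matrices it produces can be converted into decision weights, and show that some such condition is needed.
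\end{abstract}

\section{Introduction}

In a dynamic discrete choice model, current decisions depend on continuation values that are costly to compute. \citet{Rust} obtains them by solving the dynamic program, and \citet{HM} recover them from conditional choice probabilities (CCPs). Under \emph{finite dependence}, the continuation values cancel after a few periods, so only a few periods of CCPs are required \citep{Altug,AM11}. \citet{AM19} enlarge the class of such models by placing weights, possibly negative, on future choices.

\citet{HK} turn the search for weights into a linear problem. They construct two weight matrices and compute the matrix $\tilde F^{(2)}$ that then multiplies the value function three periods ahead. Their main result, Proposition 3, states that $\tilde F^{(2)}=0$ under a condition on two blocks of the baseline transition matrix. Their proof, the only one we know, expresses every factor of $\tilde F^{(2)}$ in singular value coordinates. It then derives the block form of a projector built from a pseudoinverse, multiplies three block matrices, and cancels a cross term.

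In this paper, we prove the same statement, for the same weights, without these steps. Each column of $\tilde F^{(2)}$ comes from a vector that lies in a certain null space and is still there after one transition. The condition of Hao and Kasahara says precisely that such a vector is still there after a second transition. The proof takes one paragraph and uses only the identity $MM^+M=M$ and the definitions of the two blocks.

The idea comes from the theory of observability of linear systems \citep{Kalman,Kailath}, where these null spaces are standard. In dynamic discrete choice, the closest related work is \citet[Sections 3.3--3.4]{LL}. To identify the discount factor, they eliminate continuation values under a row space condition. Up to a normalization of values, its second-order case is statement (c) of Proposition \ref{prop:iff} below. They start from that condition, whereas the task here is to derive it, with specified weights, from the block condition.

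Section \ref{sec:model} sets out the model. Section \ref{sec:weights} states the criterion and its converse, and Section \ref{sec:examples} gives examples. Proofs are in the Appendix. The proof of the criterion depends only on Section \ref{sec:main}.

\section{Dynamic discrete choice model}\label{sec:model}

\subsection{Baseline model}

An agent with discount factor $\beta\in(0,1)$ observes a state $x\in\{1,\dots,X\}$ and chooses an action $d\in\{0,\dots,D\}$.

\begin{assumption}[Payoffs and transitions]\label{as:model}
The payoff in period $t$ is $u_{t,d}(x)+\epsilon_t(d)$, with $u$ bounded. The shock vectors $\epsilon_t$ are i.i.d.\ and independent of the current state, with finite mean and a positive continuous density. Given the current state and action $d$, the next state is drawn from the Markov matrix $F_d$, independently of the shocks.
\end{assumption}

As in the proposition of Hao and Kasahara, the transition matrices carry no time index. Let $V_t\in\mathbb R^X$ be the integrated value function, let $v_{t,d}=u_{t,d}+\beta F_dV_{t+1}$ be the choice-specific values, and let $p_t(x)$ be the vector of CCPs. A tilde denotes differences from action $0$, stacked over $d=1,\dots,D$. We abbreviate
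\[
F:=F_0,\qquad A:=\tilde F=\begin{bmatrix}F_1-F_0\\ \vdots\\ F_D-F_0\end{bmatrix}.
\]
Choices are governed by the value differences $\tilde v_t=\tilde u_t+\beta AV_{t+1}$.

\subsection{Finite dependence property}

The following result is used only to explain the economic content of the criterion.

\begin{theorem}[Lemma 1 of \citealp{AM11}]
Under Assumption \ref{as:model}, there are functions $\psi_d$, determined by the distribution of the shocks, such that $V_t(x)=v_{t,d}(x)+\psi_d(p_t(x))$ for all $t$, $x$ and $d$.
\end{theorem}

Put $r_{t,d}(x)=u_{t,d}(x)+\psi_d(p_t(x))$. Then $V_t=r_{t,0}+\beta FV_{t+1}$ and $0=\tilde r_t+\beta AV_{t+1}$. Hence, for any conformable matrices $K$ and $W$,
\[
KV_t=Kr_{t,0}+W\tilde r_t+\beta(KF+WA)V_{t+1}.
\]
Applying this at $t+1$ and $t+2$, with arbitrary $DX\times DX$ matrices $W_1$ and $W_2$, gives
\begin{align}
\tilde v_t=\tilde u_t&+\beta\big[Ar_{t+1,0}+W_1\tilde r_{t+1}\big]\nonumber\\
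&+\beta^2\big[(AF+W_1A)r_{t+2,0}+W_2\tilde r_{t+2}\big]+\beta^3\Delta(W_1,W_2)V_{t+3},\label{eq:rep}
\end{align}
where
\[
\Delta(W_1,W_2):=AF^2+W_1AF+W_2A.
\]
If $\Delta(W_1,W_2)=0$, the value differences involve payoffs and CCPs only through period $t+2$. This is the sense in which Proposition 3 of \citet{HK} asserts 2-period finite dependence. Section \ref{sec:recover} relates it to the definition in terms of state distributions.

\section{Solving for the weights}\label{sec:weights}

\subsection{2-period finite dependence}\label{sec:main}

The Moore--Penrose inverse $M^+$ of a matrix $M$ satisfies, by definition \citep{Penrose},
\begin{equation}\label{eq:pinv}
M(I-M^+M)=0.
\end{equation}
Let $P=I-A^+A$ and $E=AFP$. The weight matrices of Hao and Kasahara are
\[
W_1^*=-AF^2PE^+,\qquad W_2^*=-(AF^2+W_1^*AF)A^+.
\]
Substituting first $W_2^*$ and then $W_1^*$ gives their matrix
\begin{equation}\label{eq:F2}
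\tilde F^{(2)}:=\Delta(W_1^*,W_2^*)=(AF^2+W_1^*AF)P=AF^2P(I-E^+E).
\end{equation}

Let $[R\ \ N]$ be any orthogonal matrix in which the columns of $N$ span the null space of $A$. Thus
\begin{equation}\label{eq:null}
Ah=0\iff h=Nz\text{ for some }z\iff R^\top h=0.
\end{equation}
Define
\[
S_{01}=R^\top FN,\qquad S_{11}=N^\top FN.
\]
Hao and Kasahara take $[R\ \ N]$ to be the matrix of right singular vectors of $A$, and write $\mathbf S_{0,01}$ and $\mathbf S_{0,11}$ for these blocks. If $A=0$, then $R$ is empty and the statements below are trivial.

\begin{proposition}[Proposition 3 of \citealp{HK}]\label{prop:main}
If
\begin{equation}\label{eq:HK}
S_{01}S_{11}(I-S_{01}^+S_{01})=0,
\end{equation}
then $\tilde F^{(2)}=0$.\footnote{The original statement reads ``1-period,'' but its formula and its proof concern two periods.}
\end{proposition}

The proof uses no property of the pseudoinverses beyond (\ref{eq:pinv}), so any generalized inverses may replace them. The 1-period criterion, their Proposition 2, follows directly from (\ref{eq:null}): $S_{01}=0$ means $AFN=0$, so the 1-period matrix $\tilde F^{(1)}=AFP$ vanishes.

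\subsection{Necessity of the criterion}

\begin{proposition}\label{prop:iff}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Condition (\ref{eq:HK}) holds.
\item[(b)] $\tilde F^{(2)}=0$.
\item[(c)] $\Delta(W_1,W_2)=0$ for some $W_1$ and $W_2$.
\item[(d)] Every $h\in\mathbb R^X$ with $Ah=AFh=0$ satisfies $AF^2h=0$.
\end{itemize}
\end{proposition}

The weights of Hao and Kasahara therefore succeed whenever any weight matrices do. Statement (d) involves neither a basis nor an inverse, and it is the form we check in the examples.

\subsection{Recovering the decision weights}\label{sec:recover}

Finite dependence is usually defined through state distributions. Given an initial state $x$ and action $d$, \emph{decision weights} are real numbers $w_\tau(y,j|x,d)$, $\tau=1,2$, that sum to one over actions $j$ at each state $y$. They generate the row vectors
\[
\kappa_0^d=F_d(x,\cdot),\qquad
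\kappa_\tau^d=\sum_{y,j}\kappa_{\tau-1}^d(y)\,w_\tau(y,j|x,d)\,F_j(y,\cdot).
\]
Definition 2 of \citet{HK} asks for decision weights such that
\begin{equation}\label{eq:match}
\kappa_2^d=\kappa_2^0\quad\text{for all $x$ and $d$.}
\end{equation}
Passing from $W_\tau$ to $w_\tau$ requires division by the mass at each state, and that mass may be zero. Example \ref{ex:support} shows that (\ref{eq:HK}) alone does not imply (\ref{eq:match}). Write $A_{(j,y)}=F_j(y,\cdot)-F(y,\cdot)$ for the rows of $A$.

\begin{assumption}[Support]\label{as:support}
For every $x$ and $d$, the rows $A_{(j,y)}$ with $j\ne0$ and $F_d(x,y)>0$ span the row space of $A$.
\end{assumption}

\begin{proposition}\label{prop:weights}
If some decision weights satisfy (\ref{eq:match}), then (\ref{eq:HK}) holds. Under Assumption \ref{as:support}, the converse is also true.
\end{proposition}

Assumption \ref{as:support} holds, for instance, when all transition probabilities are positive. It is not needed for Propositions \ref{prop:main} and \ref{prop:iff}, or for the representation (\ref{eq:rep}) on which CCP estimation rests.

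\section{Examples}\label{sec:examples}

The choice is binary in all three examples.

\begin{example}[Entry and exit]
The stationary simulation design of \citet{HK} has a state $(\ell,\omega,\xi)$ consisting of the lagged action, productivity and exogenous variables. Action $d$ sets $\ell'=d$ and moves $(\omega,\xi)$ according to $G_d\otimes H$, where $G_d$ and $H$ are Markov matrices. Suppose that $G_1-G_0$ annihilates only constant vectors.

For any $h$, the function $g=Fh$ does not depend on $\ell$. If $AFh=0$, then $((G_1-G_0)\otimes I)(I\otimes H)g=0$, so $(I\otimes H)g$ depends only on $\xi$. The same is then true of $F^2h=(G_0\otimes I)(I\otimes H)g$. Hence $AF^2h=0$, and statement (d) holds. If $G_0$, $G_1$ and $H$ have positive entries, Assumption \ref{as:support} also holds, because the rows of $A$ do not depend on $\ell$.
\end{example}

\begin{example}[Unreachable states]\label{ex:support}
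Let $X=3$, with states $2$ and $3$ absorbing under both actions. From state $1$, action $0$ leads to state $2$ and action $1$ leads to state $3$. The only nonzero row of $A$ is $(0,-1,1)$, and $AF=A$. Thus (d) holds, and so does (\ref{eq:HK}). Yet from $x=1$ the two paths remain in different absorbing states under all decision weights, so (\ref{eq:match}) fails.
\end{example}

\begin{example}[Failure of the criterion]
Hao and Kasahara remark informally that 2-period finite dependence follows when $S_{01}$ has full rank, or when transitions are stochastic and affected by the action. Neither property can replace (\ref{eq:HK}).

Let $X=4$. Action $0$ moves $x$ to $\min\{x+1,4\}$. Action $1$ does the same, except that it moves $4$ to $1$. Then $Ah=0$ if and only if $h(1)=h(4)$. The unit vector $h=e_3$ has $Fh=e_2$ and $F^2h=e_1$, so (d) fails. Now replace each $F_d$ by its average with the matrix whose entries all equal $1/4$. This makes every transition probability positive and multiplies $AF^k$ by $2^{-k-1}$, so (d) still fails. By Propositions \ref{prop:iff} and \ref{prop:weights}, so do (\ref{eq:HK}) and (\ref{eq:match}). In particular, the $1\times3$ matrix $S_{01}$ is nonzero, and therefore has full rank.
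\end{example}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $h$ be any column of $P(I-E^+E)$. By (\ref{eq:F2}), we must show that $AF^2h=0$. Identity (\ref{eq:pinv}) gives $Ah=0$ when $M=A$, and $AFh=0$ when $M=E=AFP$. So $h=Nz$ and $Fh=Nz'$ for some $z$ and $z'$. By the definitions of the blocks,
\begin{equation}\label{eq:key}
S_{01}z=R^\top Nz'=0,\qquad S_{11}z=N^\top Nz'=z',\qquad S_{01}z'=R^\top F^2h.
\end{equation}
Multiplying (\ref{eq:HK}) by $z$ and using these three equations in turn, we get
\[
0=S_{01}S_{11}z=S_{01}z'=R^\top F^2h.
\]
By (\ref{eq:null}), $AF^2h=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iff}]
Proposition \ref{prop:main} shows that (a) implies (b), and (b) implies (c) by (\ref{eq:F2}). Multiplying the equation in (c) by $h$ gives (d).

Assume (d). Let $z$ be any column of $I-S_{01}^+S_{01}$, and put $h=Nz$. Then $Ah=0$, and $R^\top Fh=S_{01}z=0$ gives $AFh=0$. Thus (\ref{eq:key}) applies, and $S_{01}S_{11}z=R^\top F^2h$. This vanishes by (d), which proves (a).
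\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Fix $x$, and let $\mathcal R$ be the row space of $A$. Since the decision weights sum to one,
\[
\kappa_\tau^d=\kappa_{\tau-1}^dF+b_\tau^d,\qquad
b_\tau^d:=\sum_y\sum_{j\ne0}\kappa_{\tau-1}^d(y)\,w_\tau(y,j|x,d)\,A_{(j,y)}\in\mathcal R.
\]
Therefore, for $d\neq0$,
\begin{equation}\label{eq:gap}
\kappa_2^d-\kappa_2^0=A_{(d,x)}F^2+(b_1^d-b_1^0)F+(b_2^d-b_2^0).
\end{equation}
If (\ref{eq:match}) holds and $Ah=AFh=0$, multiplying (\ref{eq:gap}) by $h$ gives $A_{(d,x)}F^2h=0$. As $x$ and $d$ are arbitrary, this is statement (d) of Proposition \ref{prop:iff}, and (\ref{eq:HK}) follows.

Conversely, assume (\ref{eq:HK}) and Assumption \ref{as:support}. For $d\ne0$, let $c_\tau^d$ be row $(d,x)$ of $W_\tau^*A$, and put $c_\tau^0=0$. It suffices to find one $c\in\mathcal R$ and decision weights such that
\[
b_1^d=c_1^d+c,\qquad b_2^d=c_2^d\qquad\text{for all }d.
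\]
Indeed, (\ref{eq:gap}) is then a row of $\tilde F^{(2)}$, which is zero by Proposition \ref{prop:main}.

The weights with $j\ne0$ are unrestricted. By Assumption \ref{as:support}, we can therefore make $b_\tau^d$ any element of $\mathcal R$, provided that the support of $\kappa_{\tau-1}^d$ contains the support of a row of one of $F_0,\dots,F_D$. This is automatic for $\tau=1$. For $\tau=2$, it is enough that
\[
\kappa_1^d=\kappa_0^dF+c_1^d+c
\]
be nonzero wherever $\kappa_0^dF$ is nonzero, because $\kappa_0^dF$ is a convex combination of rows of $F$. Each such coordinate of $\kappa_1^d$ is an affine function of $c\in\mathcal R$ that is nonzero at $c=-c_1^d$. A real vector space is not a finite union of proper affine subspaces, so some $c$ makes all these coordinates nonzero for every $d$.
\end{proof}

\end{document}
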